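# Sensor Drift and a Quadratic Threshold for Safe Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restorative controller must learn which treatment route is safe before it exhausts a damage tolerance. We determine how much it can learn when the sensor drifts. We use the two-candidate scalar bistable model of Myers with a $C^2$ field, in the regime where basin transfer requires more exposure than the summed tolerances. Let the damage rate be of order $v^k$ at low drive $v$. If $k\le2$, any independent Brownian component in the sensor error imposes a positive risk floor, uniformly over horizons, sample counts and feedback policies. We then consider uniform sampling, Gaussian errors with a white-noise floor and bounded increment covariance, and a field that is not affine just below the degraded equilibrium. The least risk $R_N$ attainable with $N$ samples satisfies $\log(1/R_N)\asymp S_N+N^{1-2/k}$, where $S_N$ is the sensor's information about a unit step. The threshold $k=2$ is therefore sharp. Above it, a weak periodic drive makes the risk vanish despite the drift.

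## I. Introduction

A restorative intervention moves a system into a desired basin of attraction and then stops. Myers [1], motivated by treatment-free remission in leukemia, studies this task when the intervention causes irreversible damage. The controller splits a drive between two routes, and two candidate models disagree about which route is harmless. When the tolerances are small, it must distinguish the candidates before crossing the barrier.

Let $\alpha_i$ be the probability of failure and $1-\beta_i$ that of safe restoration under candidate $i$. For $N$ samples with independent Gaussian errors of variance $\sigma^2$, Theorem 3 of [1] gives

$$\beta_i+\alpha_{3-i}\ge1-\frac{D_0(T)\sqrt N}{2\sigma},\tag{1}$$

where $D_0$ grows exponentially with the horizon $T$. The bound becomes vacuous for a patient controller. Myers suggests applying a safe probe and then sampling at zero drive, and leaves open how noise and observation time affect the outcome.

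We ask when $N$ and $T$ can be removed from (1), and how fast the risk can fall otherwise. Over long records, sensor drift matters. Irreversible damage moves the equilibrium in one direction by a bounded amount, and drift can imitate such a move. The controller cannot switch the damage on and off to separate the two. It can modulate the drive, but this consumes tolerance. The contributions are:

- If the damage rate has order $k\le2$ at low drive, Brownian drift of intensity $\eta$ gives $\beta_i+\alpha_{3-i}\ge1-D_\infty/(2\eta)$ and a positive floor for every $\eta>0$. The constant $D_\infty$ does not depend on $N$, $T$ or the other sensor noise (Theorem 1).
- For uniformly spaced Gaussian samples satisfying Assumption 3, and a field that is not affine just below the degraded equilibrium, we find the optimal risk exponent up to constant factors (Theorem 2).
- Under the same conditions with stationary error increments, a floor exists exactly when $k\le2$ and the reciprocal of the increment spectral density is integrable (Corollary 1).

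All results assume a $C^2$ field and the exposure-obstructed regime of [1].

*Related work.* The model, the exposure potential and the comparison of records stopped at the first candidate failure are from [1]. Saligrama [2] develops general lower bounds from the information available before an irreversible commitment. His finite-headroom example has bounded information because safety cost and information are both quadratic in the input. Our threshold uses the same balance. Here, however, damage remains visible at zero input, so a quadratic cost alone gives no floor. We separate this lasting signal from the driven response of the nonlinear plant and bound both sharply.

Modulation is a classical remedy for low-frequency noise [3], [4], and auxiliary inputs are standard in fault detection [5]. Our construction applies these ideas to the relaxation rate of the plant, with a fixed total exposure. Romano et al. [6] study passive detection of steps under random-walk fluctuations. The spectral condition in Corollary 1 comes from Kolmogorov's interpolation formula [7].

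## II. Problem formulation

The input consists of a measurable drive $v\in[0,v_{\max}]$ and allocation $p\in[0,1]$. The candidates are

$$
\begin{aligned}
\mathcal M_1:&\quad \dot y=f(y)+v-c_1h_1(w_1),&\dot w_1&=p\,\varphi(v),\\
\mathcal M_2:&\quad \dot y=f(y)+v-c_2h_2(w_2),&\dot w_2&=(1-p)\,\varphi(v),
\end{aligned}
$$

with $y(0)=x_d$, $w_i(0)=0$ and $c_i>0$. Candidate $i$ has output $y^{(i)}$ and fails at the first time $\tau_i$ when $w_i$ reaches its tolerance $\Theta_i>0$. Put $\tau:=\min(\tau_1,\tau_2)$ and $\Theta:=\Theta_1+\Theta_2$. Only the identity of the candidate is unknown.

**Assumption 1 (Plant).**

1. *Bistability.* The field $f\in C^2(\mathbb R)$ has exactly three zeros $x_d<s<x_h$, with $f'(x_d)<0$, $f'(s)>0$ and $f'(x_h)<0$. The barrier $u_a:=\max_{[x_d,s]}(-f)$ is below $v_{\max}$.
2. *Damage order.* The rate $\varphi$ is continuous and strictly increasing. For a real $k\ge1$ and positive constants, $c_\varphi v^k\le\varphi(v)\le C_\varphi v^k$ on $[0,v_{\max}]$. Write $\varphi_{\max}:=\varphi(v_{\max})$.
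3. *Drag.* Each $h_i$ is $C^1$ and strictly increasing, with $h_i(0)=0$. On $[0,\Theta_i]$ we have $c_ih_i\le\bar\rho$ and $c_ih_i'\le L_h$.
4. *Margin.* There are $a,\lambda_0>0$ with $x_d+a<s$, $f'\le-\lambda_0$ on $[x_d-a/2,x_d+a]$, $\bar\rho\le\lambda_0a/2$ and $f(s+a)>\bar\rho$.

Every plant of [1] with a $C^2$ field and an admissible margin satisfies this assumption. There $\varphi$ is analytic, and $k$ is the order of its zero at the origin.

**Definition 1 (Safe restoration).** A run is a *safe restoration* under $\mathcal M_i$ on $[0,T]$ if $\tau_i>T$ and, for some $T_w\le T$, we have $y^{(i)}(T_w)\ge s+a$ and $v=0$ after $T_w$.

Since $f(s+a)>\bar\rho$, the output then stays at or above $s+a$ forever.

The exposure of an input is $J_t:=\int_0^t\varphi(v)=w_1(t)+w_2(t)$. As in [1], define

$$q(y):=\inf_{-f(y)<v\le v_{\max}}\frac{\varphi(v)}{f(y)+v}\quad\text{on }[x_d,s],\qquad Q(y):=\int_{x_d}^yq,$$

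with $q=0$ elsewhere. The function $q$ is bounded, and $q(y)\dot y\le\varphi(v)$ because the drag is nonnegative. Integration gives the exposure inequality of [1, Lemma 2],

$$Q(y^{(i)}(t))\le J_t\qquad(t\le\tau_i).\tag{2}$$

**Assumption 2 (Exposure obstruction).** $J_{\rm int}:=Q(s)>\Theta$.

Assumptions 1 and 2 hold throughout.

*Observation protocol.* At fixed times $0=t_0<t_1<\dots<t_N\le T$, the controller receives $m_n=y(t_n)+\zeta_n$ for $n\ge1$. The errors have the same law under both candidates. A policy chooses the input as a measurable function of time, the samples received so far and an independent random seed. It receives no failure signal, and behavior after failure is irrelevant. Under $\mathcal M_i$, $\alpha_i$ is the probability of failure by $T$ and $1-\beta_i$ is the probability of safe restoration. Thus $\alpha_i\le\beta_i$.

For centered Gaussian errors, let $\Sigma_n$ be the covariance of $(\zeta_1,\dots,\zeta_n)$, assumed positive definite. The visibility of a signal $x$ in the first $n$ samples is

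$$|x|_n^2:=x^\top\Sigma_n^{-1}x=\max_{c\ne0}\frac{\big(\sum_{j\le n}c_jx_j\big)^2}{\operatorname{Var}\big(\sum_{j\le n}c_j\zeta_j\big)}.\tag{3}$$

For a function of time, we use $x_j=x(t_j)$. By (3), $|x|_n$ is nondecreasing in $n$.

## III. Exposure and output separation

In this section both candidates receive the same input, $t\le\tau$ is finite, and $\|\cdot\|$ is the norm of $L^2[0,t]$. Since $J_t\le\Theta$, the drive energy satisfies

$$\|v\|^2\le\begin{cases}\mathcal E:=\Theta\sup_{0<v\le v_{\max}}v^2/\varphi(v)<\infty,&k\le2,\\[2pt](\Theta/c_\varphi)^{2/k}\,t^{1-2/k},&k>2.\end{cases}\tag{4}$$

The second case is Hölder's inequality.

We split each output into a damaged equilibrium and a response. Let $x_i(t)$ be the unique point of $[x_d-a/2,x_d]$ with $f(x_i)=c_ih_i(w_i)$, and put $r_i:=y^{(i)}-x_i$. Then $x_i$ is nonincreasing, and

$$0\le x_d-x_i\le\bar d:=\frac{\bar\rho}{\lambda_0},\qquad|\dot x_i|\le\frac{L_h\varphi(v)}{\lambda_0},\qquad\|\dot x_i\|^2\le G^2:=\frac{\bar dL_h\varphi_{\max}}{\lambda_0}.\tag{5}$$

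The last bound multiplies the largest speed by the total displacement.

Fix $y^\dagger\in[x_d+a,s)$ with $Q(y^\dagger)>\Theta$, and let $\mathcal X:=[x_d-a/2,y^\dagger]$. Let $L$ and $M$ bound $|f'|$ and $|f''|$ on $\mathcal X$. Write $f[x,y]:=\int_0^1f'(x+\theta(y-x))\,d\theta$ for the secant slope.

For $x\in[x_d-a/2,x_d]$ and $y\in\mathcal X$, this slope is negative. Indeed, either $y\le x_d$ and $f'<0$ between the points, or $y>x_d$ and $f(y)<0\le f(x)$. Compactness gives $\ell>0$ with $f[x,y]\le-\ell$ for all such pairs.

**Lemma 1 (Response energy).** *Up to time $\tau$, both outputs lie in $\mathcal X$, and*

$$r_i\ge0,\qquad\dot r_i=f[x_i,y^{(i)}]\,r_i+v+|\dot x_i|\le-\ell r_i+v+|\dot x_i|.\tag{6}$$

*Consequently, for every $\delta>0$,*

$$\|r_i\|\le\frac{\|v\|+G}{\ell},\qquad\Big(\sum_{n\delta\le t}r_i(n\delta)^2\Big)^{1/2}\le\frac{\sqrt\delta\,(\|v\|+G)}{1-\exp(-\ell\delta)}.\tag{7}$$

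*Proof.* We confine the output and then compare with a stable linear equation. The identity in (6) follows from the definition of $x_i$ and from $\dot x_i\le0$. Its forcing is nonnegative and $r_i(0)=0$, so $r_i\ge0$. By (2), $Q(y^{(i)})\le\Theta$, so $y^{(i)}<y^\dagger$. Hence $y^{(i)}\in\mathcal X$, and the slope is at most $-\ell$.

Variation of constants and Young's convolution inequality give the first bound in (7). Cauchy–Schwarz on one sampling interval gives

$$r_i(n\delta)\le\exp(-\ell\delta)\,r_i((n-1)\delta)+\sqrt\delta\,\big\|v+|\dot x_i|\big\|_{L^2[(n-1)\delta,n\delta]}.$$

The discrete Young inequality gives the second bound. ∎

Let $e:=y^{(1)}-y^{(2)}$ and $A:=f[y^{(2)},y^{(1)}]$. The slope $A$ may be positive, but keeping it positive costs exposure.

**Lemma 2 (Separation without exponential growth).** *There are $\Gamma\ge1$ and $\lambda>0$, independent of the input and of $t$, such that*

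$$\exp\int_{t'}^{t''}A\le\Gamma\exp(-\lambda(t''-t'))\qquad(0\le t'\le t''\le t).\tag{8}$$

*For any such pair, $\|\dot e\|\le D(\|v\|)$, where*

$$D(z):=\frac{2GL\Gamma}{\lambda}+\Big(1+\frac{L\Gamma}{\lambda}\Big)\frac{M\bar d}{\ell}\,(z+G).\tag{9}$$

*Proof.* We bound the time spent outside the contracting region, then subtract the equilibrium difference. Put $v_*:=\ell a/2$. Since $\ell a\le-f(x_d+a)\le u_a$, we have $v_*<v_{\max}$. Whenever $y^{(i)}>x_d+a$,

$$\dot y^{(i)}\le-2v_*+v\le-v_*+v_{\max}\frac{\varphi(v)}{\varphi(v_*)}.$$

The function $(y^{(i)}-x_d-a)_+$ starts at zero and is nonnegative. Integrating its derivative shows that the time spent above $x_d+a$ is at most

$$T_{\rm out}:=\frac{v_{\max}\Theta}{v_*\varphi(v_*)}.$$

Thus $A\le-\lambda_0$ except on a set of measure at most $2T_{\rm out}$, where $A\le L$. This proves (8) with $\lambda=\lambda_0$ and $\Gamma=\exp(2(L+\lambda_0)T_{\rm out})$.

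Next, put $d:=x_1-x_2$, $r:=r_1-r_2$ and $b:=(A-f[x_2,x_1])\,d$. Subtracting the two output equations gives

$$\dot e=Ae-f[x_2,x_1]\,d=Ar+b,\qquad\dot r=Ar+b-\dot d.$$

We have $|d|\le\bar d$ and $|A-f[x_2,x_1]|\le M(r_1+r_2)/2$. Lemma 1 therefore gives $\|b\|\le M\bar d(\|v\|+G)/\ell$. Since $r(0)=0$, (8) and Young's inequality give $\|r\|\le(\Gamma/\lambda)(\|b\|+2G)$. Finally, $\|\dot e\|\le L\|r\|+\|b\|$, which proves the claim. ∎

## IV. Drift and a permanent risk floor

We first extend the stopped-record comparison of [1], [2] to correlated errors.

**Lemma 3 (Risk exchange with correlated errors).** *Let the errors be centered Gaussian with positive definite covariance. Suppose $|e|_n^2\le I$ for every input the policy can produce and every $n\le N$ with $t_n\le\tau$. Then*

$$\beta_i+\alpha_{3-i}\ge\max\Big\{1-\tfrac12\sqrt I,\ \tfrac12\exp(-I/2)\Big\},\qquad i\in\{1,2\}.\tag{10}$$

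*Proof.* We whiten the samples causally and transfer a failure event. A seed and a string of samples determine one input, hence both damage paths and both outputs up to $\tau$. The event $\{t_n\le\tau\}$ is determined by the seed and $m_1,\dots,m_{n-1}$. On this event, so are both outputs through time $t_n$. Retain the seed and the samples with $t_n\le\tau$. Let $K$ be their number, and let $P_i$ be the law of this record under $\mathcal M_i$.

Write $\Sigma_N=\Lambda\Lambda^\top$ with $\Lambda$ lower triangular. The variable $(\Lambda^{-1}\zeta)_n$ is standard Gaussian and independent of the seed and earlier errors. Given the past, on $\{t_n\le\tau\}$, the variable $(\Lambda^{-1}m)_n$ is an invertible affine function of $m_n$. It is Gaussian with unit variance under both candidates, and its two means differ by $(\Lambda^{-1}e)_n$. The chain rule gives

$$\mathrm{KL}(P_1\|P_2)=\tfrac12\,\mathbb E_1\sum_{n\le K}(\Lambda^{-1}e)_n^2=\tfrac12\,\mathbb E_1|e|_K^2\le I/2.$$

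The record determines the input up to $t_{K+1}>\tau$ if $K<N$, and up to $T$ otherwise. It therefore determines $B:=\{\tau_2\le\min(\tau_1,T)\}$.

A safe restoration under $\mathcal M_1$ has $w_1(T)<\Theta_1$. By (2), it also has $J_T\ge J_{\rm int}>\Theta$. Thus $w_2(T)>\Theta_2$ and $B$ occurs. Under $\mathcal M_2$, $B$ implies failure. Hence

$$\beta_1+\alpha_2\ge P_1(B^c)+P_2(B).$$

Pinsker's inequality bounds the right side below by $1-\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality bounds it below by $\frac12\exp(-\mathrm{KL})$ [8, Sec. 2.4]. The case $i=2$ is symmetric. ∎

**Theorem 1 (Permanent risk floor).** *Let $k\le2$ and $\zeta_n=\eta W(t_n)+\zeta_n'$, where $\eta>0$, $W$ is a standard Brownian motion, and $\zeta'$ is any error sequence independent of $W$. Put $D_\infty:=D(\sqrt{\mathcal E})$. For every horizon, every fixed set of sampling times and every policy,*

$$\beta_i+\alpha_{3-i}\ge\max\Big\{1-\frac{D_\infty}{2\eta},\ \frac12\exp\Big(-\frac{D_\infty^2}{2\eta^2}\Big)\Big\},\qquad i\in\{1,2\}.\tag{11}$$

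*Proof.* We reduce to pure drift and apply Lemma 2. A controller can generate $\zeta'$ from its seed and add it to its samples, so it suffices to treat $\zeta'=0$. Brownian increments are independent and $e(0)=0$. For $t_n\le\tau$, Cauchy–Schwarz therefore gives

$$|e|_n^2=\sum_{j\le n}\frac{(e(t_j)-e(t_{j-1}))^2}{\eta^2(t_j-t_{j-1})}\le\frac1{\eta^2}\int_0^{t_n}\dot e^2\le\frac{D_\infty^2}{\eta^2}.$$

The last step uses (4) and Lemma 2. Lemma 3 completes the proof. ∎

If the maps $h_i$ are scaled by a small factor $\varepsilon_h$, then $\bar d$ and $G$ scale by the same factor and the other constants can be kept. Thus $D_\infty=O(\varepsilon_h)$, the same dependence on drag as in (1).

**Remark 1 (No deadline).** The bound also holds with no deadline and infinitely many sampling times $t_n\to\infty$. Apply (11) to the policy truncated at $T$ and let $T\to\infty$. Every safe restoration has a finite withdrawal time, so it is counted for all large $T$.

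## V. Optimal risk and periodic probing

We now show that the restriction $k\le2$ is necessary, and determine the risk for general sensors.

**Assumption 3 (Sensor).** The sampling times are $t_n=n\delta$ for a fixed $\delta>0$. The errors form a centered Gaussian sequence. There are $\sigma,\bar\sigma>0$ such that every finitely supported real sequence $c$ satisfies

$$\operatorname{Var}\sum_{n\ge1}c_n\zeta_n\ge\sigma^2\sum_nc_n^2,\qquad\operatorname{Var}\sum_{n\ge2}c_n(\zeta_n-\zeta_{n-1})\le\bar\sigma^2\sum_nc_n^2.$$

Stationarity is not required. By (3),

$$\frac1{\bar\sigma^2}\sum_{n=2}^N(x_n-x_{n-1})^2\le|x|_N^2\le\frac1{\sigma^2}\sum_{n=1}^Nx_n^2.\tag{12}$$

For the left inequality, use the statistic that weights each increment by $x_n-x_{n-1}$.

**Definition 2 (Step information and optimal risk).** Let $\mathbf 1_j$ be the sequence equal to zero before index $j$ and one from $j$ on. Set

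$$S_N:=\max_{j\le N}|\mathbf 1_j|_N^2,\qquad R_N:=\inf\max(\beta_1,\beta_2).$$

The infimum is over all horizons $T\ge t_N$ and all policies using the first $N$ samples.

The sequence $S_N$ is positive and nondecreasing. White noise has $S_N=N/\sigma^2$. White noise plus an independent drift $\eta W(t_n)$ satisfies Assumption 3 and has $S_N\le1/(\eta^2\delta)$.

**Theorem 2 (Optimal risk exponent).** *Let Assumption 3 hold. If $k>2$, suppose also that $f$ is not affine on any interval $[x_d-\epsilon,x_d]$ with $\epsilon>0$. There are $c,C>0$, depending on the plant and sensor, such that for all $N\ge1$,*

$$c\,\big(S_N+N^{1-2/k}\big)\le\log\frac1{R_N}\le C\,\big(S_N+N^{1-2/k}\big).\tag{13}$$

*The left inequality is achieved by an open-loop probe, one test and a final drive whose duration is independent of $N$.*

The curvature condition holds if $f''(x_d)\ne0$, and for every real-analytic bistable field.

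To construct the policies, fix $\bar w\in(0,\Theta_1)$ with $c_1h_1(\bar w)\le(v_{\max}-u_a)/2$. A *probe* is an open-loop input on $[0,t_N]$ with $p=1$ and exposure at most $\bar w$. It is safe under both candidates and keeps $x_2=x_d$.

**Lemma 4 (Probe, test and restore).** *Every probe gives $R_N\le\frac12\exp(-|e|_N^2/8)$.*

*Proof.* We test between two known Gaussian means. The likelihood-ratio test with threshold one and fair tie-breaking errs with probability $\Phi(-|e|_N/2)\le\frac12\exp(-|e|_N^2/8)$ under each candidate. Here $\Phi$ is the standard normal distribution function.

After the test, apply $v=v_{\max}$, with $p=0$ if it selects $\mathcal M_1$ and $p=1$ otherwise. A correct decision stops further damage. Since $f\ge-u_a$ on $[x_d-a/2,s+a]$, the output then rises at speed at least $(v_{\max}-u_a)/2$ throughout that interval. Withdrawal after time $2(s-x_d+2a)/(v_{\max}-u_a)$ is therefore a safe restoration. ∎

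Damage changes the relaxation rate at the degraded equilibrium. A periodic drive turns this change into an alternating signal.

**Lemma 5 (Periodic probe).** *Under the hypotheses of Theorem 2 with $k>2$, there is $c>0$ such that, for all large $N$, some probe has $|e|_N^2\ge cN^{1-2/k}$.*

*Proof.* We create a fixed amount of damage, then compare the responses to a small square wave with those of two linear systems.

First, as $w_1$ increases from $0$ to $\bar w$, the point $x_1$ sweeps a left neighborhood of $x_d$. By the curvature condition, some $w^\circ\in(0,\bar w)$ gives an equilibrium $x_1^\circ$ with $f'(x_1^\circ)\ne f'(x_d)$. Put $x_2^\circ:=x_d$ and $\lambda_i:=-f'(x_i^\circ)\ge\lambda_0$.

Let $\chi(t)$ equal one on the intervals $[t_{2j},t_{2j+1})$ and zero elsewhere. Let $\pi_i$ be the $2\delta$-periodic solution of $\dot\pi_i=-\lambda_i\pi_i+\chi$. With $\theta_i:=\exp(-\lambda_i\delta)$, its values at odd and even sampling times are $1/(\lambda_i(1+\theta_i))$ and $\theta_i/(\lambda_i(1+\theta_i))$. Hence

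$$\pi_i(t_n)-\pi_i(t_{n-1})=(-1)^{n-1}\psi_i,\qquad\psi_i:=\frac{\tanh(\lambda_i\delta/2)}{\lambda_i}.$$

Since $\tanh(z)/z$ is strictly decreasing for $z>0$, we have $\psi:=|\psi_1-\psi_2|>0$.

Second, take $0<\epsilon<\min(1,v_{\max})$ and set $V:=\epsilon N^{-1/k}$. With $p=1$, apply $v_{\max}$ until $t^\circ:=w^\circ/\varphi_{\max}$, and then apply $v=V\chi$ until $t_N$. The second phase adds exposure at most $C_\varphi V^kN\delta=C_\varphi\delta\epsilon^k$. The input is thus a probe for small $\epsilon$. Below, $C$ is independent of $\epsilon$ and $N$, and $N$ is large in terms of $\epsilon$.

By (5), for $t\ge t^\circ$,

$$|x_i-x_i^\circ|\le C\epsilon^k,\qquad|\dot x_i|\le CV^k.$$

By (6), $r_i(t)\le C\exp(-\ell(t-t^\circ))+CV$. On $[t_N/4,t_N]$ it follows that

$$r_i\le CV,\qquad\big|f[x_i,y^{(i)}]+\lambda_i\big|\le C(\epsilon^k+V).$$

The error $z_i:=r_i/V-\pi_i$ satisfies $|z_i(t_N/4)|\le C$ and

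$$\dot z_i=-\lambda_iz_i+\big(f[x_i,y^{(i)}]+\lambda_i\big)\frac{r_i}V+\frac{|\dot x_i|}V.$$

Because $k>2$, the last two terms total at most $C(\epsilon^k+V)$ in absolute value. Thus $|z_i|\le C\epsilon^k+o(1)$ uniformly on $[t_N/2,t_N]$ as $N\to\infty$.

Finally, $e=x_1-x_d+V(\pi_1-\pi_2+z_1-z_2)$. For $N/2+1\le n\le N$, this gives

$$|e(t_n)-e(t_{n-1})|\ge V\big(\psi-C\epsilon^k-o(1)\big).$$

Fix $\epsilon$ so that $C\epsilon^k\le\psi/4$. For large $N$, at least $N/3$ increments then have size at least $V\psi/2$. By (12),

$$|e|_N^2\ge\frac{NV^2\psi^2}{12\bar\sigma^2}=\frac{\epsilon^2\psi^2}{12\bar\sigma^2}\,N^{1-2/k}.\qquad∎$$

*Proof of Theorem 2.* We bound the equilibrium and response signals separately, then realize each bound with a probe.

Take any input and any $n\le N$ with $t_n\le\tau$. The samples of $x_d-x_i$ are nonnegative, nondecreasing and at most $\bar d$. They are therefore a nonnegative combination of steps with total weight at most $\bar d$, so $|x_d-x_i|_n\le\bar d\sqrt{S_N}$. Applying (7) and (12) to the responses gives

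$$|e|_n\le2\bar d\sqrt{S_N}+\frac{2\sqrt\delta\,\big(\|v\|_{L^2[0,t_n]}+G\big)}{\sigma\,(1-\exp(-\ell\delta))}.\tag{14}$$

By (4) and $S_N\ge S_1>0$, Lemma 3 applies with $I=C(S_N+N^{1-2/k})$. Since $\alpha_2\le\beta_2$, it gives $R_N\ge\frac14\exp(-I/2)$. This proves the right inequality in (13).

For the left inequality, let $j$ attain $S_N$. Use the probe that applies $v_{\max}$ from time $t_{j-1}$ for a duration $\min(\delta,\bar w/\varphi_{\max})$, and zero drive otherwise. Its sampled output difference is $-d_0\mathbf 1_j+r_1-r_2$, where $d_0>0$ does not depend on $j$ or $N$. Its drive energy is fixed, so (7) and (12) give $|e|_N\ge d_0\sqrt{S_N}-C_0$ for a constant $C_0>0$. Lemma 4 yields

$$\log(1/R_N)\ge\log2+\tfrac18\big(d_0\sqrt{S_N}-C_0\big)_+^2\ge c\,S_N.$$

For the last step, use the first term when $d_0\sqrt{S_N}\le2C_0$ and the second otherwise.

It remains to show $\log(1/R_N)\ge cN^{1-2/k}$. For $k>2$ and large $N$, this follows from Lemmas 4 and 5. In the remaining cases $N^{1-2/k}$ is bounded, and $R_N\le1/2$ suffices. Averaging the two bounds proves (13). ∎

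Below, $\asymp$ denotes equality up to positive constant factors, and $\langle\cdot\rangle$ is the mean over $\omega\in[-\pi,\pi]$.

**Corollary 1 (Which sensors impose a floor).** *Let the plant be as in Theorem 2, with $t_n=n\delta$ and $\zeta_0=0$. Suppose the increments $\zeta_n-\zeta_{n-1}$ are centered, Gaussian and stationary, with spectral density $g$ satisfying $\sigma^2|1-\mathrm e^{\mathrm i\omega}|^2\le g(\omega)\le\bar\sigma^2$. Then*

$$\inf_NR_N>0\iff k\le2\ \text{ and }\ \langle1/g\rangle<\infty,$$

*and otherwise $R_N\to0$. For power-law noise, $g\asymp|\omega|^{2-\gamma}$ with $0\le\gamma\le2$, the order of $\log(1/R_N)$ as $N\to\infty$ is as follows.*

| | $0\le\gamma<1$ | $\gamma=1$ (flicker noise) | $1<\gamma\le2$ |
|---|---|---|---|
| $k\le2$ | $N^{1-\gamma}$ | $\log N$ | $1$ |
| $k>2$ | $N^{1-\min(\gamma,\,2/k)}$ | $N^{1-2/k}$ | $N^{1-2/k}$ |

*Proof.* We verify Assumption 3 and then estimate $S_N$. The upper bound on $g$ gives the increment condition. The lower bound gives

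$$\operatorname{Var}\sum c_n\zeta_n\ge\sigma^2\Big\langle\big|\sum c_n(\mathrm e^{\mathrm in\omega}-1)\big|^2\Big\rangle\ge\sigma^2\sum c_n^2.$$

A step has a single nonzero increment. By (3), $1/S_N$ is therefore the minimum of $\langle|P|^2g\rangle$ over trigonometric polynomials $P$ with real coefficients, constant term one, and frequencies in some block of $N$ consecutive integers. Kolmogorov's interpolation formula [7] states that the infimum without the block restriction is $\langle1/g\rangle^{-1}$, read as zero if the integral diverges. Thus $S_N\uparrow\langle1/g\rangle$, and Theorem 2 gives the dichotomy.

Each such $P$ has $\langle|P|\rangle\ge1$ and $\max|P|\le N\langle|P|\rangle$. The range $|\omega|<1/N$ therefore contributes at most a fraction $1/\pi$ of $\langle|P|\rangle$. Cauchy–Schwarz on the remaining range gives

$$S_N\le4\big\langle g^{-1}\mathbf 1_{\{|\omega|\ge1/N\}}\big\rangle.$$

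For power laws this is $O(N^{1-\gamma})$, $O(\log N)$ or $O(1)$ in the three columns.

For matching bounds, use the Fejér kernels $F_j=\sum_{|l|<j}(1-|l|/j)\mathrm e^{\mathrm il\omega}$, which satisfy $0\le F_j\le\min\{j,\pi^2/(j\omega^2)\}$.

- If $\gamma<1$, the choice $P=F_{\lceil N/2\rceil}$ gives $\langle P^2g\rangle\le CN^{\gamma-1}$.
- If $\gamma=1$, take $n=\lfloor\log_2N\rfloor-1$ and $P=n^{-1}\sum_{l=1}^nF_{2^l}$. Then $P\le Cn^{-1}\min\{2^n,1/|\omega|\}$, so $\langle P^2g\rangle\le C/n$.
- If $\gamma>1$, use $S_N\ge S_1$.

Substitution in (13) gives the table. ∎

**Remark 2 (Probe and wait).** Suppose a family of policies has uniformly bounded drive energy up to the last sample. By (14) and Lemma 3, its risk exponent is $O(S_N)$. A single well-timed pulse of fixed duration therefore has the optimal order exactly when $N^{1-2/k}=O(S_N)$. This holds for white noise, which supports the design suggested in [1]. It fails for power-law noise when $k>2$ and $\gamma>2/k$.

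**Remark 3 (Curvature cannot be omitted).** If $f$ is affine on $[x_d-a/2,x_d+a]$, the term $b$ in Lemma 2 vanishes outside a set of measure at most $2T_{\rm out}$. Then $\|b\|\le2L\bar d\sqrt{2T_{\rm out}}$ for every input, and the proof of Theorem 1 gives a floor for every $k$.

## VI. Certified bistable instance

We evaluate Theorem 1 on the instance of [1]. It has $f(y)=-y(y-1)(y-3)$, $v_{\max}=2$, $a=\Theta_1=\Theta_2=0.05$, drag $c_ih_i(w)=10^{-6}\tanh(w/\Theta_i)/\tanh1$, and

$$\varphi(v)=\frac{\tanh(25v-10)+\tanh10}{\tanh40+\tanh10}.$$

Since $\varphi'(0)>0$, the damage order is $k=1$.

On $[0.172,1/3]$ we have $-f\ge0.4$. Also $\varphi(0.4)\ge0.49$ and $\varphi(1)\ge0.999$. Treating $v\le1$ and $v\ge1$ separately gives $q\ge\min\{0.49/0.6,\,0.999/1.6\}>0.624$ on this interval. Hence $Q(1/3)>0.1=\Theta$, and we may take $y^\dagger=1/3$.

The derivative $f'$ increases on $\mathcal X=[-0.025,1/3]$ up to $f'(1/3)=-2/3$. We may therefore take $\Gamma=1$, $\lambda=2/3$ and $\ell=-f[0,1/3]=16/9$.

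For the drive energy, the identity $\tanh x+\tanh x'=\sinh(x+x')/(\cosh x\cosh x')$ gives

$$\frac1{\varphi(v)}\le1+\exp(-20)+\frac{4\cosh^210}{\exp(50v)-1}.$$

Since $\exp(z)-1\ge z+z^2/2+z^3/6\ge1.3z^2$ for $z\ge0$, we obtain $v^2/\varphi(v)\le1.5\times10^5$. Table I collects the constants.

**Table I. Constants for the instance**

| Symbol | Meaning | Value |
|---|---|---|
| $\lambda_0,\ \ell$ | local and secant decay rates | $2.6,\ 16/9$ |
| $\Gamma,\ \lambda$ | contraction constants | $1,\ 2/3$ |
| $L,\ M$ | derivative bounds | $3.21,\ 8.15$ |
| $\bar d,\ G$ | equilibrium motion | $\le3.85\times10^{-7},\ \le2\times10^{-6}$ |
| $\mathcal E$ | drive energy | $\le1.5\times10^4$ |
| $D_\infty$ | separation constant | $\le1.3\times10^{-3}$ |

With $\sigma=0.01$ and $\delta=0.02$, bound (1) is about $0.955$ at $T=2$ and is vacuous at $T=3.3$. If the sensor also drifts with $\eta=0.01$, Theorem 1 gives

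$$\beta_1+\alpha_2\ge0.935$$

for every horizon, sampling rate and white-noise level. Safe restoration with probability $0.9$ under one candidate then forces failure with probability at least $0.835$ under the other.

Now replace $\varphi$ by $\tilde\varphi(v):=\varphi(v)\tanh^2(25v)$, which is analytic and has $k=3$. The bounds at $v=0.4$ and $v=1$ still hold, so the plant remains exposure-obstructed. Since $\varphi(v)\le1.01\exp(50v-20)$ and $1-\tanh^2(25v)\le4\exp(-50v)$, the two rates differ by less than $10^{-8}$ everywhere. Yet with the same drifting sensor, Theorem 2 gives $\log(1/R_N)\asymp N^{1/3}$, so the floor disappears. This statement is asymptotic, and the required sample counts may be very large.

## VII. Discussion

Before failure, the controller has two sources of evidence. The displaced equilibrium costs nothing to observe, but irreversibility limits it to the order of information in one step. The driven response can be placed at a frequency where drift is weak, but the tolerance limits its energy. Under the hypotheses of Theorem 2, these two sources determine the risk exponent up to constant factors. A bound of the form (1) has a positive version independent of $N$ and $T$ exactly when both are bounded.

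The crossing exposure $J_{\rm int}$ determines whether the obstruction of [1] applies. Under Brownian drift, whether learning can overcome it depends on a different feature of the damage rate, namely its order at vanishing drive.

We have not matched the constants in (13). The analysis also assumes a scalar state, known parameters and sampling times fixed in advance. The periodic probe uses the known relaxation rates, and its performance under an uncertain field remains to be determined.
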